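# A Short Proof that the Adaptive Complexity of Submodular Maximization is $\tilde\Theta(\log n)$

Claude

*Autonomous unpublished manuscript*

## Abstract

Balkanski and Singer [BS18] proved that $\tilde\Theta(\log n)$ rounds of parallel value queries are necessary and sufficient to maximize a monotone submodular function under a cardinality constraint up to a constant factor. We give short, self-contained proofs of both halves of their theorem, with better parameters:

- We scan the elements in random order and accept the $j$th element if there is room for it and its marginal contribution to *the solution held at time $\lfloor j/2\rfloor$* reaches a threshold. This gives a $(1/3-\epsilon)$-approximation in $\lfloor\log_2 n\rfloor+2$ rounds, for every $\epsilon$.
- We show that $\frac{\log n}{7\log\log n}$ rounds do not suffice for a $\frac{1}{\log n}$-approximation. The proof is one union bound, applied to a simplified form of the construction in [BS18].

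The algorithm keeps no pool of surviving elements, chooses no step size, and estimates no expectation. Its analysis rests on the symmetry of a random order and on the fact that $j\mapsto\lfloor j/2\rfloor$ is at most two-to-one.

## 1 Introduction

This paper revisits the number of sequential rounds needed to maximize a submodular function. Let $N$ be a set of $n$ elements and let $f:2^N\to\mathbb R_{\ge0}$. The *marginal contribution* of $a$ to $S$ is $f_S(a)=f(S\cup\{a\})-f(S)$. The function is *monotone submodular* if $f_S(a)\ge f_T(a)\ge 0$ whenever $S\subseteq T$ and $a\notin T$. Given $k\in[n]$, let $\mathtt{OPT}$ be the largest value of a set of at most $k$ elements. An *$\alpha$-approximation* is a set of at most $k$ elements with value at least $\alpha\,\mathtt{OPT}$. Logarithms are in base 2 unless indicated otherwise.

### 1.1 Adaptivity

We work in the model of [BS18], where an algorithm learns about $f$ only by asking for the values of sets.

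**Definition.** *An algorithm is **$r$-adaptive** if it asks its queries in $r$ rounds of $\mathrm{poly}(n)$ queries each, and chooses the queries of each round using only its random bits and the answers from earlier rounds. It then outputs a set of at most $k$ elements, which it need not have queried.*

The *adaptive complexity* of the problem is the least number of rounds in which a constant factor approximation can be obtained.

### 1.2 The landscape of known proofs

The algorithm of [BS18] alternates between adding a random sample to its solution and discarding elements with low estimated contribution. Later work raised the approximation from $1/3-\epsilon$ to $1-1/e-\epsilon$ [BRS19a, EN19, FMZ19, CQ19, CDK21]. The simplest earlier arguments we know are adaptive sequencing [BRS19b], its refinement ThresholdSeq [CDK21], and the parallel greedy algorithm of Chekuri and Quanrud [CQ19].

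Even when cut down to one threshold and a constant approximation, these arguments share three steps:

1. Repeatedly filter a pool of candidates.
2. Use the oracle to select a prefix length or a step size.
3. Prove that the selected step is short enough to gain value and long enough to shrink the pool geometrically.

The hardness proof of [BS18] uses round elimination over nested families of functions, together with a case analysis to establish submodularity. This leaves a natural question.

*How much of this machinery does the $\tilde\Theta(\log n)$ bound require?*

### 1.3 Main result

We prove the theorem of [BS18] without any of these steps. The upper bound is the following.

**Theorem.** *For all $\epsilon,\delta\in(0,1)$, a $(\lfloor\log n\rfloor+2)$-adaptive algorithm finds a $(1/3-\epsilon)$-approximation with probability at least $1-\delta$.*

Taking $\delta=1/n$ gives the success probability $1-o(1)$ of [BS18]. The lower bound covers the whole tradeoff between rounds and approximation.

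**Theorem.** *For $r\le\log n$, every $r$-adaptive algorithm has an instance on which it finds a $\big(n^{-\frac1{2r+2}}\cdot 2(r+2)\log n\big)$-approximation only with probability $n^{-\omega(1)}$. For $r\le\frac{\log n}{7\log\log n}$, the same holds for a $\frac1{\log n}$-approximation.*

For large $n$ these statements imply those of [BS18], whether the logarithms there are read in base 2 or base $e$. We do not improve the best known approximation, and we do not close the $\log\log n$ gap between the two bounds.

| | [BS18] | This paper |
|---|---|---|
| Rounds for $1/3-\epsilon$ | $O(\epsilon^{-2}\log n)$ | $\lfloor\log n\rfloor+2$ |
| Queries, for constant $\epsilon$ | $\tilde O(nk^2)$ | $\tilde O(n)$ |
| Ratio excluded in $r$ rounds | $n^{-\frac1{2r+2}}(r+3)\log^2n$ | $n^{-\frac1{2r+2}}\cdot2(r+2)\log n$ |
| Rounds that do not suffice for $\frac1{\log n}$ | $\frac{\log n}{12\log\log n}$ | $\frac{\log n}{7\log\log n}$ |

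Table 1: The original bounds and the bounds proved here.

### 1.4 Adaptive sampling

Balkanski and Singer also state their result for a learner who, in each round, receives labeled samples from a distribution of her choice. Both bounds above carry over. A sample is a randomized query, so the lower bound applies directly.

For the upper bound, suppose the algorithm makes at most $Q$ queries in total. In each round, draw $\lceil Q\ln(Q/\delta)\rceil$ samples from the uniform distribution on that round's queries. A given query is missed with probability at most $\delta/Q$, so the failure probability grows by at most $\delta$.

### 1.5 Technical overview

**The algorithm.** We start from the standard rule that accepts an element when its marginal contribution reaches a threshold obtained by guessing $\mathtt{OPT}$ [KMVV15, BMKK14]. We apply it in random order and test each element against an outdated solution, so that the tests fall into batches of doubling size. Running a random-order algorithm in doubling batches on outdated information is an idea of Blelloch, Gu, Shun and Sun [BGSS20].

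The danger is that the budget fills up with elements that have become useless by the time they are accepted. However, all elements not yet scanned are equally likely to pass a test against a given intermediate solution. Each intermediate solution is used in at most two tests. In expectation, the number of accepted elements is therefore at most twice the number that pass an up-to-date test.

**Hardness.** We keep the layers of [BS18], their sizes, and the idea of capping the value of each layer. We hide large queries by adding a linear term and truncating, which makes submodularity immediate. In the analysis, we answer round $i$ with a function that depends only on the first $i$ layers. The independence we need then holds by construction, and a union bound shows that all these answers are correct.

### 1.6 Paper organization

Section 2 proves the upper bound and Section 3 proves the lower bound. Neither relies on an outside result or on the appendices. Appendix A discusses related work further, and Appendix B treats delays other than $j/2$.

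## 2 A Constant Approximation Takes $O(\log n)$ Rounds

We first analyze one run with a given threshold. The full algorithm performs several such runs in parallel.

### 2.1 Delayed greedy

---
**Algorithm 1** DELAYED-GREEDY, tests each element against an earlier solution.

**Input:** threshold $\tau>0$

1. Let $a_1,\dots,a_n$ be a uniformly random ordering of $N$, and set $S_0\leftarrow\emptyset$.
2. For $j=1,\dots,n$:
   - if $|S_{j-1}|<k$ and $f_{S_{\lfloor j/2\rfloor}}(a_j)\ge\tau$, set $S_j\leftarrow S_{j-1}\cup\{a_j\}$;
   - otherwise, set $S_j\leftarrow S_{j-1}$.
3. Return $S=S_n$.
---

#### 2.1.1 The adaptivity of delayed greedy

**Lemma 1.** DELAYED-GREEDY *is $(\lfloor\log n\rfloor+1)$-adaptive and makes at most $2n$ queries.*

*Proof.* Round $i$ evaluates $f_{S_{\lfloor j/2\rfloor}}(a_j)$ for all positions $j$ with $2^{i-1}\le j<2^i$, using two queries each. The sets $S_{\lfloor j/2\rfloor}$ are known before this round because $\lfloor j/2\rfloor<2^{i-1}$. The answers determine $S_j$ for all these positions with no further queries. ∎

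#### 2.1.2 The approximation guarantee of delayed greedy

For $0\le i<j\le n$, define the event
$$E_{i,j}:\qquad |S_i|<k\quad\text{and}\quad f_{S_i}(a_j)\ge\tau .$$
Call $a_j$ *good* if $E_{j-1,j}$ holds, and let $g$ be the number of good elements. A good element is accepted, since by submodularity it also passes the test against $S_{\lfloor j/2\rfloor}\subseteq S_{j-1}$. It raises the value of the solution by at least $\tau$, and no element lowers that value. Hence
$$g\le|S|\le k\qquad\text{and}\qquad f(S)\ge\tau g. \tag{1}$$
The main step is to bound the cost of the delay.

**Lemma 2.** $\mathbb E[|S|]\le2\,\mathbb E[g]$.

*Proof.* The set $S_i$ is determined by $a_1,\dots,a_i$. Given these elements, every $a_j$ with $j>i$ is uniform on the remaining ones. So $q_i:=\Pr[E_{i,j}]$ does not depend on $j$. The element $a_j$ is accepted only if $E_{\lfloor j/2\rfloor,j}$ holds, and $a_{i+1}$ is good with probability $q_i$. Therefore
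$$\mathbb E[|S|]\;\le\;\sum_{j=1}^n q_{\lfloor j/2\rfloor}\;\le\;2\sum_{i=0}^{n-1}q_i\;=\;2\,\mathbb E[g].\qquad∎$$

**Lemma 3.** *Let $0<v\le\mathtt{OPT}$, $\tau=\frac{2v}{3k}$ and $\epsilon\in(0,1)$. Then $\Pr\big[f(S)<(1-\epsilon)\frac v3\big]\le\frac1{1+\epsilon}$.*

*Proof.* If $|S|<k$, then every $a\notin S$ failed its threshold test, so $f_S(a)<\tau$ by submodularity. For an optimal set $O$ we then have
$$v\le f(S\cup O)\le f(S)+\sum_{a\in O\setminus S}f_S(a)\le f(S)+k\tau,$$
and thus $f(S)\ge v/3$.

Let $p$ be the probability that $f(S)<(1-\epsilon)v/3$. On this event $|S|=k$ by the above, and $2g\le 2f(S)/\tau<(1-\epsilon)k$ by (1). So $2g-|S|<-\epsilon k$ on this event, while $2g-|S|\le k$ always, again by (1). Lemma 2 gives
$$0\le\mathbb E\big[2g-|S|\big]\le-\epsilon k\,p+k(1-p),$$
that is, $p\le1/(1+\epsilon)$. ∎

### 2.2 The full algorithm

It remains to guess $v$ and to repeat. Let $M=\max_{a\in N}f(\{a\})$, so that $M\le\mathtt{OPT}\le kM$ by submodularity and nonnegativity. If $M=0$, the empty set is optimal. Otherwise, for each guess $v=(1+\epsilon)^iM$ with integer $0\le i\le\log_{1+\epsilon}k$, the full algorithm performs $m=\lceil\log_{1+\epsilon}(1/\delta)\rceil$ independent runs of DELAYED-GREEDY with $\tau=\frac{2v}{3k}$. All runs proceed in parallel, and the best output is returned.

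**Theorem 1.** *For all $\epsilon,\delta\in(0,1)$, the full algorithm is $(\lfloor\log n\rfloor+2)$-adaptive, makes $O\big(n\epsilon^{-2}\log(2k)\log(2/\delta)\big)$ queries in total, and returns a $(1/3-\epsilon)$-approximation with probability at least $1-\delta$.*

*Proof.* The first round queries $\emptyset$ and all singletons. This finds $M$. It also serves as the first round of every run, which needs only $f_\emptyset(a_1)$. One extra round at the end evaluates the outputs. The bounds on rounds and queries now follow from Lemma 1.

Some guess satisfies $\mathtt{OPT}/(1+\epsilon)\le v\le\mathtt{OPT}$. By Lemma 3, except with probability $(1+\epsilon)^{-m}\le\delta$, one of the runs for this guess has value at least
$$\frac{1-\epsilon}{1+\epsilon}\cdot\frac{\mathtt{OPT}}3\ge\Big(\frac13-\epsilon\Big)\mathtt{OPT}.\qquad∎$$

## 3 A Constant Approximation Needs $\tilde\Omega(\log n)$ Rounds

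Fix a large $n$ and an integer $0\le r\le\log n$. We construct a random instance with
$$k=\big\lfloor n^{\frac1{2r+2}}\big\rfloor\qquad\text{and}\qquad t=\lfloor\log n\rfloor .$$

### 3.1 The truncated onion construction

Draw a chain $N=N_0\supseteq N_1\supseteq\dots\supseteq N_{r+1}$, where $N_i$ is a uniformly random subset of $N_{i-1}$ of size
$$|N_i|=k^{2(r+1-i)}\quad(1\le i\le r),\qquad |N_{r+1}|=k .$$
Since $n\ge k^{2r+2}$, the densities $p_i=|N_i|/|N_{i-1}|$ satisfy
$$p_i\le1/k^2\quad(1\le i\le r),\qquad p_{r+1}\le1/k. \tag{2}$$
The *layers* are $L_j=N_j\setminus N_{j+1}$ for $0\le j\le r$. For $1\le i\le r+1$, define
$$h_i(S)=\min\Big\{k,\;\;\frac{|S|}k+\sum_{j=0}^{i-1}\min\big(|S\cap L_j|,\,t\big)+|S\cap N_i|\Big\}.$$
The function $h_i$ depends only on $N_1,\dots,N_i$. The hard function is $f=h_{r+1}$.

**Lemma 4.** *The function $f$ is monotone submodular, and $\mathtt{OPT}=k$. Moreover:*

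*(a) for $1\le i\le r$, if $|S|\ge k^2$ or $|S\cap N_i|<t$, then $f(S)=h_i(S)$;*

*(b) if $|S|\le k$ and $|S\cap N_{r+1}|<t$, then $f(S)\le(r+2)t$.*

*Proof.* If $u$ is monotone submodular and $c\ge0$, then $\min(u,c)$ is monotone submodular. Indeed, its marginal contributions are $\min\{u_S(a),\max(c-u(S),0)\}$, which are nonnegative and nonincreasing in $S$. The function $f$ is built from nonnegative additive functions by sums and such truncations, so it is monotone submodular. Also $f\le k=f(N_{r+1})$, so $\mathtt{OPT}=k$.

For (a), if $|S|\ge k^2$ then both values equal $k$. If $|S\cap N_i|<t$, then the caps on $L_i,\dots,L_r$ are inactive, so the terms of $f$ for $L_i,\dots,L_r,N_{r+1}$ add up to $|S\cap N_i|$. For (b), we have $f(S)\le1+(r+1)t+(t-1)$. ∎

### 3.2 Simulating an algorithm on the construction

We regard a deterministic algorithm as a rule that maps the answers received so far to at most $Q$ new queries, or, after round $r$, to an output of size at most $k$. On answer sequences that no valid instance produces, we extend the rule arbitrarily within these limits.

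**Lemma 5.** *Consider a deterministic $r$-adaptive algorithm with at most $Q$ queries per round. With probability at least $1-(rQ+1)/t!$ over the chain, its output on $f$ has value at most $(r+2)t$.*

*Proof.* Consider the *simulated run* in which round $i$ is answered by $h_i$ in place of $f$, for each $1\le i\le r$. In this run, the queries of round $i$ are determined by $N_1,\dots,N_{i-1}$, and the output is determined by $N_1,\dots,N_r$.

Fix $1\le i\le r+1$ and condition on $N_1,\dots,N_{i-1}$. If $i\le r$, let $S$ be a round-$i$ query of the simulated run with $|S|<k^2$. If $i=r+1$, let $S$ be its output. In both cases $S$ is fixed by the conditioning, and $|S|\,p_i\le1$ by (2). Any $t$ given elements all lie in $N_i$ with probability at most $p_i^{\,t}$, so
$$\Pr\big[|S\cap N_i|\ge t\big]\le\binom{|S|}{t}p_i^{\,t}\le\frac{(|S|\,p_i)^t}{t!}\le\frac1{t!}.$$

There are at most $rQ+1$ such events, so with probability at least $1-(rQ+1)/t!$ none of them occurs. In that case every simulated answer agrees with $f$, by Lemma 4(a). Since the algorithm is deterministic, the simulated run is then its true run on $f$. By Lemma 4(b), the output has value at most $(r+2)t$. ∎

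**Theorem 2.** *Fix a polynomial $Q(n)$. For large $n$, every $r\le\log n$, and every randomized $r$-adaptive algorithm with at most $Q(n)$ queries per round, there is an instance on $n$ elements on which the algorithm returns an $\alpha$-approximation with probability $n^{-\omega(1)}$, where*
$$\alpha=n^{-\frac1{2r+2}}\cdot2(r+2)\log n .$$
*If $r\le\frac{\log n}{7\log\log n}$, the same holds for a $\frac1{\log n}$-approximation.*

*Proof.* Apply Lemma 5 to each setting of the algorithm's random bits and average. For some fixed chain, the output has value above $(r+2)t$ with probability at most $(rQ+1)/t!$. This is $n^{-\omega(1)}$, because $t!\ge(t/e)^t=n^{\Omega(\log\log n)}$. Since $\mathtt{OPT}=k>\frac12n^{\frac1{2r+2}}$, we have $(r+2)t<\alpha\,\mathtt{OPT}$, which proves the first claim.

If $r\le\frac{\log n}{7\log\log n}$ and $n$ is large, then $2r+2\le\frac{\log n}{3\log\log n}$. Hence $n^{\frac1{2r+2}}\ge\log^3n$ and $\alpha\le2(r+2)/\log^2n\le1/\log n$. ∎

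Theorems 1 and 2 together show that the adaptive complexity is $\tilde\Theta(\log n)$.

# Appendix

## A Further Related Work

### A.1 Algorithms

Adaptive sequencing [BRS19b] draws a new random sequence in every iteration. It tests each surviving element against each prefix, and adds the first prefix that eliminates an $\epsilon$ fraction of the survivors. ThresholdSeq [CDK21] saves queries by testing blocks of geometrically growing length, and must then bound the probability that an iteration eliminates too few elements. Like Lemma 2, both use the fact that the next element of a random sequence is a uniform sample.

The continuous algorithm of [CQ19] has a short analysis when given oracles for the multilinear extension and its gradient. With a value oracle for $f$, it also needs sampling estimates and either rounding or a randomized discretization. In DELAYED-GREEDY the batches are fixed before any query is made, each element is tested once, and the solution is feasible throughout.

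The closest precedents for this fixed schedule concern other problems. The "Type 3" algorithms of [BGSS20] run every iteration of a doubling batch as though it came first in that batch, at the cost of a constant factor in expected work. Lemma 2 is an analogous statement about the cardinality budget. Dhulipala et al. [DDŁM24] approximate set cover by sampling with a fixed schedule of slowly increasing probabilities. We are not aware of an earlier use of the delayed threshold test, or of Lemma 2, for submodular maximization.

### A.2 Hardness

The reason the instance of Section 3 is hard, namely that each round exposes only one more layer, is due to [BS18]. Our contribution there is the simpler function and the direct analysis.

Li, Liu and Vondrák [LLV20] also truncate a layered function, and they argue by induction that the computation path depends only on the exposed layers. Lemma 5 is a form of this standard argument. Their lower bounds concern approximations close to $1-1/e$. Kupfer et al. [KQBS20] prove a nearly logarithmic lower bound for gross substitutes valuations when only feasible sets may be queried. Theorem 2, like the theorem of [BS18], allows queries of any size.

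## B Other Delays

Changing the delay trades rounds for approximation.

**Proposition 3.** *For every real $b>1$ and all $\epsilon,\delta\in(0,1)$, there is a $(\lfloor\log_bn\rfloor+2)$-adaptive algorithm that makes $O\big(bn\epsilon^{-2}\log(2k)\log(2/\delta)\big)$ queries and returns a $\frac{1-2\epsilon}{b+1}$-approximation with probability at least $1-\delta$.*

*Proof.* Replace $\lfloor j/2\rfloor$ by $\lfloor j/b\rfloor$ in Algorithm 1. Round $i$ now handles the positions $b^{i-1}\le j<b^i$. By submodularity $E_{i+1,n}\subseteq E_{i,n}$ for $i+1<n$, so $q_i$ is nonincreasing in $i$. The calculation in Lemma 2 becomes
$$\mathbb E[|S|]\le\sum_{j=1}^nq_{\lfloor j/b\rfloor}\le\int_0^nq_{\lfloor x/b\rfloor}\,dx\le b\sum_{i=0}^{n-1}q_i=b\,\mathbb E[g].$$

Take $\tau=\frac{bv}{(b+1)k}$ with $0<v\le\mathtt{OPT}$. As in Lemma 3, $|S|<k$ implies $f(S)\ge v-k\tau=\frac v{b+1}$. On the event $f(S)<(1-\epsilon)\frac v{b+1}$ we therefore have $|S|=k$ and, by (1), $bg-|S|<-\epsilon k$. The variable $bg-|S|$ has nonnegative mean and never exceeds $(b-1)k$. So this event has probability at most
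$$\frac{b-1}{b-1+\epsilon}\le1-\frac\epsilon b.$$
The proof of Theorem 1 now applies with $m=\lceil(b/\epsilon)\ln(1/\delta)\rceil$ runs per guess. ∎

With $b=1+\epsilon$, this is a $(1/2-O(\epsilon))$-approximation in $O(\epsilon^{-1}\log n)$ rounds. With $b=\log n$ and $\epsilon=1/4$, it is an $\Omega(1/\log n)$-approximation in $O(\log n/\log\log n)$ rounds, which matches the down-sampling guarantee of [BS18] up to constant factors.
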